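# Understanding How Gradient Noise Selects the Learned Prediction Target in Linear Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-Diff method of Jin and Wang trains the prediction target $u=kx-(1-k)n$ together with the denoiser, and its learned values have been interpreted through the dimension of the data. Under the velocity loss, however, a denoiser with a separate linear head and an input skip at each noise level fits every target equally well. We ask what determines $k$ in that case, and prove that under plain SGD it is the gradient noise.

Take fixed features, finitely many noise levels and any non-constant data with finite moments. We show that a slowly trained $k$, started at a stable value, converges with high probability to the minimizer of an explicit strictly convex barrier on the set of mean-square stable targets. The learning rate of the denoiser need not be small. For Gaussian data on a $d$-dimensional subspace of $\mathbb R^D$, with unit-variance inputs, small steps and sufficiently fine time bins, the learned target depends on the time sampler alone, up to an explicit error. A symmetric sampler then yields $v$-prediction however small $d/D$ is. For per-level heads with a skip, we also prove a small-step limit with comparable learning rates, and a pathwise balance law that allows deep features. Adam is not covered.

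## 1 Introduction

A diffusion network can be asked to output the noise, the velocity or the clean data, and in pixel space the choice matters greatly [2]. Jin and Wang [1] placed these options on one line, $u=kx-(1-k)n$. For whitened subspace data, a time-shared linear denoiser, uniform times and the $u$-loss, they proved that the best target is $k=D/(D+d)$. They then proposed to learn $k$ by backpropagation, in practice under the velocity loss.

This leaves three questions. First, the optimal velocity loss of a sufficiently expressive denoiser does not depend on $k$, so it is unclear why $k$ should converge. Second, if it does converge, we do not know whether its limit says anything about dimension. Finally, the population optimum can be far from the trained value. For an eight-bin linear model at $d=D=128$, [1] computes the optimum $0.212$ but observes $0.659$, and leaves the gap unexplained.

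In this work, we answer these questions for SGD on denoisers that are linear in their trained weights. The mechanism is simple. Converting a prediction of $u$ into a velocity divides it by $c_k(t)=k(1-t)+(1-k)t$. Changing $k$ therefore changes the effective learning rate $\eta/c_k(t)^2$, lowering it on one side of $t=1/2$ and raising it on the other. The target settles where the resulting weight fluctuations balance.

We first compute the mean force on a slowly trained $k$ at any stable learning rate (Theorem 3.1). For per-level heads with an input skip, this force comes from a strictly convex barrier (Theorem 3.2). For the binned Gaussian model of [1] with small steps, the noise dominates the population loss once $\eta d/B\gg h^2$, where $B$ is the batch size and $h$ the bin width (Theorem 3.3). Section 4 gives partial extensions to deep features and to comparable learning rates.

## 2 Related Work

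**Choosing and Learning Prediction Targets.** Beyond [1], Kim [3] and Kang et al. [4] explain the advantage of $x$-prediction through bottlenecks that discard noise. The closest work is AnisoFlow [5], which learns one target coefficient per direction. Its authors note that the target does not affect the best achievable velocity loss. They explain the learned coefficients by treating the network's errors as fixed, and state that this does not capture the full training dynamics. Yao et al. [6] observe that gradient noise persists at the Bayes predictor, with residuals that depend on the target. We derive the errors from the dynamics and prove where the target converges. To our knowledge, this has not been done before.

**Implicit Bias of Gradient Noise.** It is well known that noise moves SGD along a manifold of minimizers when the step size tends to zero [7, 8, 9]. Theorem 4.2 is a limit of this type, and its new content is the explicit drift. For symmetries with a conserved charge, the drift of the charge has been studied through diffusion approximations and exact one-step identities [10, 11, 12]. Our symmetry has no such charge when two or more noise levels share $k$ (Appendix D), and Theorem 3.2 gives global convergence within the stable set at a finite step size. Theorem 4.1 adapts the norm-growth identity for scale-invariant weights [10, 13].

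**Stochastic Approximation.** Our proofs use the Poisson-equation method [14] and the second-moment operators of least-squares SGD [15]. Both tools are standard.

## 3 Theoretical Analysis of the Learned Target

### 3.1 Problem Definition

Let the data $x\in\mathbb R^D$ be non-constant with all moments finite, and let $n\sim\mathcal N(0,I)$. Let $t\in[\tau,1-\tau]$ for some $\tau>0$, with $\mathbb P(t=1/2)<1$. These three variables are independent. Set
$$z=tx+(1-t)n,\qquad v=x-n,\qquad u=kx-(1-k)n,$$
$$c=c_k(t)=k(1-t)+(1-k)t,\qquad a=a_k(t)=\frac{1-2t}{c},\qquad q=k(1-k),\qquad s=t^2+(1-t)^2 .$$
Note that $a=\partial_k\log c$ and $c\ge\max(\tau,q)$. A prediction $\hat u$ gives the velocity
$$\hat v=\frac{(1-2k)z+\hat u}{c},\qquad\text{so that}\qquad \hat v-v=\frac{\hat u-u}{c}.\tag{1}$$

The denoiser is $\hat u=W\phi(z,t)$, where the features $\phi$ have all moments and $\mathbb E\phi\phi^\top\succ0$. Step $j$ draws $B$ fresh samples and uses the loss
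$$\ell_j(W,k)=\frac1{2B}\sum_{\text{batch}}\kappa^2\,\|W\phi-u\|^2 .$$
Here $\kappa=1$ for the $u$-loss and $\kappa=1/c$ for the $v$-loss. As in [1], $k=\mathrm{sigmoid}(w)$. From a deterministic initialization, SGD runs
$$W_{j+1}=W_j-\eta\,\nabla_W\ell_j,\qquad w_{j+1}=w_j-\gamma_j\,q(k_j)\,\partial_k\ell_j .\tag{2}$$
Matrix norms are Frobenius unless marked. We write $C$ for constants that may change from line to line.

### 3.2 Learning Dynamics

Let $W_k^*$ minimize $L=\mathbb E\ell$ at fixed $k$, and let $\Delta^*(k)$ be the minimum. Define
$$\hat H=\frac1B\sum_{\text{batch}}\kappa^2\phi\phi^\top,\qquad H_k=\mathbb E\hat H,\qquad \xi=-\nabla_W\ell(W_k^*,k),\qquad \Sigma_k=\mathbb E\,\xi^\top\xi .$$
At fixed $k$, the error $\delta=W-W_k^*$ evolves by $\delta\mapsto\delta A+\eta\xi$, where $A=I-\eta\hat H$. The operator $\mathcal A_kX=\mathbb E[AXA]$ on symmetric matrices is self-adjoint and preserves the semidefinite order.

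We call $k$ **stable** if $\mathcal A_kP\prec P$ for some $P\succ0$. This is mean-square stability of SGD. The powers of $\mathcal A_k$ then decay geometrically, and the stationary value of $\mathbb E\,\delta^\top\delta$ is $X_k=\eta^2(I-\mathcal A_k)^{-1}\Sigma_k$. With primes denoting derivatives in $k$, set
$$F(k)=\underbrace{\Delta^{*\prime}(k)}_{\text{Population Contribution}}+\underbrace{\tfrac12\operatorname{tr}(H_k'X_k)}_{\text{Noise Contribution}}.\tag{3}$$

**Theorem 3.1.** *Let $K_0\subset K\subset[0,1]$ be compact intervals such that every $k\in K$ is stable. Suppose that $k_0$ and $K_0$ lie in the interior of $K$ relative to $[0,1]$. Suppose also that, on $K$, we have $F<0$ to the left of $K_0$ and $F>0$ to its right.*

*Then there are $\epsilon\in(0,1]$ and $C$ with the following property. For every positive nonincreasing sequence $(\gamma_j)$ with $\sum\gamma_j=\infty$ and $\Gamma=\sum\gamma_j^{1+\epsilon}<\infty$,*
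$$\mathbb P\big(\operatorname{dist}(k_j,K_0)\to0\big)\ge1-C\Gamma .$$
*If $K=[0,1]$ and one matrix $P$ certifies stability for every $k$, the probability is one.*

**Remark.** Eq. (3) has three consequences. First, under the $u$-loss $H_k'=0$, so the population loss gives the exact mean force at every stable learning rate. Second, under the $v$-loss the noise contribution is $-\mathbb E[a\,\phi^\top X_k\phi/c^2]$. Fluctuations at $t<1/2$ therefore push $k$ up, and those at $t>1/2$ push it down. Third, this contribution does not involve $\gamma_j$, so training $k$ more slowly does not remove it.

In the rest of Section 3 we take $\gamma_j=\gamma/(j+1)$.

### 3.3 Noise-Level-Dependent Denoisers

Suppose that $t$ takes finitely many values $t_i$, with probabilities $p_i>0$, and write $c_i=c_k(t_i)$ and $a_i=a_k(t_i)$. A **per-level denoiser with a skip** has the form
$$\hat u=W_i\,\phi_i(z)\ \text{ at } t=t_i,\qquad\text{where } J_i\,\phi_i(z)=z\ \text{ for a fixed matrix }J_i .$$
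The linear model $\phi_i(z)=z$ is one example, and any nonlinear features may be appended to it. By Eq. (1),
$$\hat v=V_i\,\phi_i(z),\qquad V_i=\frac{W_i+(1-2k)J_i}{c_i}.\tag{4}$$
The $v$-loss depends on $(W,k)$ only through $V$, so **$\Delta^*$ is constant in $k$**. Let $V_i^*$ be the population minimizer and let $r_i=v-V_i^*\phi_i$ be its residual.

**Theorem 3.2.** *Train a per-level denoiser with a skip under the $v$-loss. There are numbers $\rho_i>0$ and $b_{il}>0$, independent of $\eta$ and $k$, for which the following hold.*

1. *The stable targets form the interval $\mathcal S=\{k\in[0,1]:c_k(t_i)^2>\eta\rho_i\text{ for all }i\}$.*
2. *On $\mathcal S$ we have $F=\Psi'$, where*
$$\Psi(k)=\sum_i\sum_{l\ge1}b_{il}\Big(\frac{\eta}{c_k(t_i)^2}\Big)^{l},\qquad b_{i1}=\frac{p_i}{4B}\,\mathbb E\big[\|r_i\|^2\|\phi_i\|^2\mid t_i\big].\tag{5}$$
3. *Suppose $\mathcal S\neq\emptyset$. Then $\Psi$ is strictly convex and tends to $+\infty$ at each endpoint of $\mathcal S$ outside $\mathcal S$. It has a unique minimizer $k^\dagger\in\mathcal S$.*
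4. *From any stable $k_0\in(0,1)$, we have $k_j\to k^\dagger$ with probability tending to one as $\gamma\to0$. If $\mathcal S=[0,1]$, this holds almost surely for every $\gamma>0$.*

The limit thus forgets the initialization, although all targets have the same optimal loss. As $\eta\to0$, it tends to the minimizer of
$$\Psi_1(k)=\sum_i \frac{b_{i1}}{c_k(t_i)^2},$$
which does not depend on the batch size.

The series can sometimes be summed. For $x\sim\mathcal N(0,I_D)$, $\phi_i=z$ and $B=1$, we obtain $\rho_i=(D+2)s(t_i)/2$ and
$$\Psi(k)=-\frac{D^2}{2(D+2)}\sum_i\frac{p_i}{s(t_i)}\log\Big(1-\frac{\eta\rho_i}{c_k(t_i)^2}\Big).\tag{6}$$
Here the learned target is exactly a **weighted analytic center of the stability constraints of SGD**.

**Time-dependent targets.** Give each level its own parameter $k_i$, and suppose that all targets are stable. Under the $v$-loss, $k_i\to1$ almost surely if $t_i<1/2$, and $k_i\to0$ if $t_i>1/2$. Under the $u$-loss, the two limits are exchanged. Neither profile depends on the data.

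### 3.4 Dependence on the Dimensions

We now turn to the binned model of [1], in which $t$ may be continuous and $\Delta^*$ need not be flat. Let $x\sim\mathcal N(0,\Pi)$, where $\Pi$ is an orthogonal projection of rank $d\ge1$, and put $\nu=d/D$. Partition $[\tau,1-\tau]$ into bins of width at most $h$, discarding those of probability zero. On bin $b$, let $\hat u=W_b\,g(t)z$.

We allow two input scalings. **Raw inputs** have $g=1$. **Unit-variance inputs** have $g=(\nu t^2+(1-t)^2)^{-1/2}$, as in [16]. Define
$$R(k)=\mathbb E\left[\frac{g(t)^2\,\big(\nu t^2+(1-t)^2\big)}{s(t)\,c_k(t)^2}\right],\qquad k^\circ=\operatorname*{arg\,min}_{[0,1]}R .$$

**Theorem 3.3.** *There is a constant $C$, depending only on $\tau$ and $\mathbb E(1-2t)^2$, with the following property. Train this model under the $v$-loss with $\eta(1+D/B)\le1/C$. Then, for every initialization and every $\gamma>0$, almost surely*
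$$\limsup_{j\to\infty}|k_j-k^\circ|\le C\,\mathcal E,\qquad \mathcal E=h+\eta\Big(1+\frac DB\Big)+\frac{Bh^2}{\eta d}.\tag{7}$$

When $\mathcal E$ is small, three cases show how far this is from the law $D/(D+d)$.

- **Unit-variance inputs.** Here $R(k)=\mathbb E[1/(sc^2)]$ involves neither $d$ nor $D$. If $t$ and $1-t$ have the same law, then $k^\circ=1/2$, however small $d/D$ is.
- **Raw inputs, symmetric sampler.** The ratio $d/D$ now matters, but $k^\circ$ stays bounded away from $1$ as $d/D\to0$. Indeed, at $\nu=0$ symmetry gives $R'(1)=\mathbb E[(1-2t)^2/(s\,t(1-t))]>0$.
- **One-sided samplers.** If $t\le1/2$ almost surely, then $k^\circ=1$ even for $d=D$. If $t\ge1/2$ almost surely, then $k^\circ=0$ even for $d\ll D$.

## 4 Deep Features and Comparable Learning Rates

### 4.1 Deep Features

Keep the per-level heads and the skip, but let $\phi_i$ be the output of any network, updated by any rule. Let $\ell_j$ be any differentiable function of the predicted velocities on any batch. The heads and the target follow Eq. (2), with constant $\gamma_j=\gamma$. Put
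$$G_{i,j}=\nabla_{W_i}\ell_j,\qquad Q_i(W)=\tfrac12(1-2t_i)\|W_i\|^2+\langle J_i,W_i\rangle,\qquad \Omega_m=\max_{j\le m}\sum_i|Q_i(W_j)-Q_i(W_0)| .$$

**Theorem 4.1.** *Along every such trajectory and for every $m$,*
$$\Big|w_m-w_0-\frac{\gamma\eta}{2}\sum_{j<m}q(k_j)\sum_i a_{k_j}(t_i)\|G_{i,j}\|^2\Big|\le\frac{\gamma}{\eta}\,\Omega_m\Big(1+2\sum_{j<m}|w_{j+1}-w_j|\Big).$$

Suppose that the heads and $\partial_k\ell_j$ remain bounded uniformly in $\gamma$. Over $O(1/\gamma)$ steps, the right side is then $O(\gamma)$. Since $G_i=\nabla_{V_i}\ell/c_i$, the target follows gradient descent on $\frac\eta4\sum_i\|\nabla_{V_i}\ell\|^2/c_k(t_i)^2$, with the numerators held fixed in each step. This is the analogue of $\eta\Psi_1$ for learned features.

### 4.2 Comparable Learning Rates

Return to the fixed features of Theorem 3.2. By Eq. (4), $S=\partial_kW_k^*$ does not depend on $k$. Choose $\lambda$ such that $\mathbb E\langle\xi,Y\rangle^2\le\lambda\operatorname{tr}(YH_kY^\top)$ for all $Y$ and $k$.

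**Theorem 4.2.** *In the model of Theorem 3.2, let $\gamma_j=\varrho\eta$ for a fixed $\varrho>0$, and start from $W_0=W_{k_0}^*$. As $\eta\to0$, the path $\tilde t\mapsto k_{\lfloor\tilde t/\eta^2\rfloor}$ converges in probability, uniformly on bounded intervals, to the solution of*
$$\Big(\frac1{\varrho q^2}+\|S\|^2\Big)\frac{\mathrm dk}{\mathrm d\tilde t}=-\Psi_1'(k)+e(k).\tag{8}$$
*The function $e$ is smooth and satisfies $|e(k)|\le\varrho\,q\,\lambda\,\|S\|^2\|H_k\|_{\rm op}$.*

For the Gaussian model of Section 3.4 with equally likely levels and one head per level, the right side of Eq. (8) is
$$-\frac{dD}{4B}\big(R'(k)+O(\varrho/d)\big).$$
So even at equal learning rates ($\varrho=1$), the limiting flow ends within $O(1/d)$ of $k^\circ$.

## 5 Comparison with Reported Experiments

We ran no experiments. The comparisons below are qualitative, since the runs in [1] need not satisfy our assumptions.

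**Controlled sweep.** In [1], population optima predict the learned $k$ well under the $u$-loss, where our noise contribution vanishes. They fail for the binned model under the $v$-loss, especially at large $d$. In Eq. (7), noise takes over as $\eta d/(Bh^2)$ grows. At $d=D$ we have $R'(1/2)=-16\,\mathbb E(1-2t)$, so any sampler with mean below $1/2$ gives $k^\circ>1/2$. If the sweep uses such a sampler, as the pixel-space runs of [1] do, this is the direction of the gap from $0.212$ to $0.659$.

**Time-dependent target.** The latent-space profile $k(t)$ in [1] starts from $0.5$. Away from the rarely sampled endpoints, it rises to $0.56$ at small $t$ and falls to about $0.3$ at large $t$. These are the signs found in Section 3.3.

**Bottlenecked networks.** The pixel-space architecture of [2] has no input skip, so its population loss can depend strongly on $k$ [3, 4]. Theorem 3.2 does not apply to it, and we do not attribute its preference for $x$-prediction to noise.

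## 6 Conclusion and Limitation

For per-level denoisers with a skip, the velocity loss is indifferent to the prediction target, yet SGD selects one. The selected value balances gradient noise across noise levels. A learned $k$ therefore need not be evidence about intrinsic dimension.

**Limitations.** We treat plain SGD with fresh samples and times bounded away from $0$ and $1$. The convergence theorems need fixed features, and either a slowly trained target or a vanishing step size. For deep features we prove a balance law, but neither boundedness nor convergence. Adam, momentum and the effect on sample quality remain open.

## A Derivation of the Learning Dynamics in Theorem 3.1

Constants here do not depend on $(\gamma_j)$. We write $Y_j$ for a function of batch $j$ with all moments finite. The argument also applies when $\kappa^2$ is multiplied by an indicator of $t$, provided that $H_k\succ0$.

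**Moments.** On $K$, the matrix $P_k=(I-\mathcal A_k)^{-1}I\succeq I$ is smooth in $k$. Put $\|W\|_k^2=\operatorname{tr}(WP_kW^\top)$. For some $\mu>0$,
$$\mathbb E\|WA\|_k^2=\|W\|_k^2-\|W\|^2\le(1-2\mu)\|W\|_k^2 .$$
Apply $y^{1+\epsilon}\le y+\epsilon y^2$ with $\|W\|_k=1$. For small $\epsilon$, homogeneity gives
$$\mathbb E\|WA\|_k^{2+2\epsilon}\le(1-\mu)\|W\|_k^{2+2\epsilon}.$$

Choose $\zeta_0>0$ such that $\|\cdot\|_{k'}\le(1-\mu)^{-1/8}\|\cdot\|_k$ whenever $k,k'\in K$ and $|k-k'|\le\zeta_0$. Let $T$ be the first $j\ge1$ at which $k_j\notin K$ or $|k_j-k_{j-1}|>\zeta_0$. Let $m_j$ be the $L^{2+2\epsilon}$ norm of $\|W_j\|_{k_j}1_{j<T}$. Since $\|W_{j+1}-W_jA_j\|\le Y_j$, Minkowski's inequality yields
$$m_{j+1}\le(1-\mu)^{1/8}m_j+C.$$
Hence $Z_j=(1+\|W_j\|^2)\,Y_j\,1_{j<T}$ is bounded in $L^{1+\epsilon}$. We choose $Y_j$ so that $Z_j\ge1+\|W_{j+1}\|^2+|\partial_k\ell_j|$ for $j<T$.

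If one $P$ works on all of $[0,1]$, take $P_k=P$ and $\zeta_0=1$. Then $T=\infty$ surely.

**The Poisson equation.** Since $L=\Delta^*+\frac12\operatorname{tr}(\delta H_k\delta^\top)$,
$$\partial_kL=\Delta^{*\prime}-\langle(\partial_kW_k^*)H_k,\delta\rangle+\tfrac12\operatorname{tr}(\delta H_k'\delta^\top).$$
Let $\mathcal P_k$ be the transition operator of SGD at fixed $k$. Put $Q=\frac12(I-\mathcal A_k)^{-1}H_k'$ and $U_0=\operatorname{tr}(\delta Q\delta^\top)+\langle N,\delta\rangle$. Using $\mathbb E\xi=0$, we find
$$U_0-\mathcal P_kU_0=\tfrac12\operatorname{tr}(\delta H_k'\delta^\top)+\eta\,\langle NH_k-2\mathbb E[\xi QA],\delta\rangle-\eta^2\operatorname{tr}(Q\Sigma_k).$$
Self-adjointness of $\mathcal A_k$ gives $\eta^2\operatorname{tr}(Q\Sigma_k)=\frac12\operatorname{tr}(H_k'X_k)$. Because $H_k$ is invertible, $N$ can be chosen to match the linear term of $\partial_kL$. Then $U=qU_0$ satisfies
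$$U-\mathcal P_kU=q\,(\partial_kL-F).$$
It is a quadratic polynomial in $W$ with coefficients Lipschitz in $k\in K$. Extend it to $[0,1]$ by projecting $k$ onto $K$.

**The accumulated error.** For $j<T$, set $e_j=q(k_j)(\partial_k\ell_j-F(k_j))$ and $U_j=U(W_j,k_j)$. Then
$$e_j=(U_j-U_{j+1})+\big(U_{j+1}-U(W_{j+1},k_j)\big)+M_j,$$
where
$$M_j=q(k_j)(\partial_k\ell_j-\partial_kL)+U(W_{j+1},k_j)-\mathcal P_{k_j}U(W_j,k_j).$$
We bound the three contributions to $\mathcal R_m=\sum_{j<m\wedge T}\gamma_je_j$.

- The $M_j1_{j<T}$ are martingale differences bounded in $L^{1+\epsilon}$. Doob's inequality and the von Bahr–Esseen inequality [17] give
$$\mathbb E\sup_m\Big|\sum_{j<m\wedge T}\gamma_jM_j\Big|^{1+\epsilon}\le C\sum_j\gamma_j^{1+\epsilon}\,\mathbb E|M_j1_{j<T}|^{1+\epsilon}\le C\Gamma .$$
- The middle term is at most $CZ_j\min(1,\gamma_jZ_j)\le C\gamma_j^\epsilon Z_j^{1+\epsilon}$ in absolute value. Its weighted absolute sum has expectation at most $C\Gamma$.
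- For $m\le T$, summation by parts turns the first contribution into
$$\gamma_0U_0^{\rm init}-\gamma_{m-1}U_m-\sum_{1\le j<m}(\gamma_{j-1}-\gamma_j)U_j,\qquad U_0^{\rm init}=U(W_0,k_0).$$
We have $|U_{j+1}|\le CZ_j$ and $\mathbb E\sum_j(\gamma_jZ_j)^{1+\epsilon}\le C\Gamma$. The absolute sum of the last terms has $L^{1+\epsilon}$ norm at most $C\gamma_0$.

It follows that $\mathcal R_m$ converges almost surely. Moreover, for each fixed $\zeta>0$,
$$\mathbb P\big(\sup_m|\mathcal R_m|>\zeta\big)\le C_\zeta\Gamma.$$

**Convergence.** Let $w_-\le w_+$ be the logits of the endpoints of $K_0$, possibly infinite. For $j<T$, the sequence $y_j=w_j+\mathcal R_j$ satisfies
$$y_{j+1}=y_j-\gamma_jq(k_j)F(k_j).$$
We may assume $\gamma_0\max_K|F|\le\zeta$, since otherwise the claimed probability bound is trivial for large $C$.

On the event $\sup|\mathcal R_m|\le\zeta$, the sequence $y_j$ moves by at most $\zeta$ per step. It decreases above $w_++\zeta$ and increases below $w_--\zeta$. Up to and including time $T$, the iterate $w_j$ therefore stays within $3\zeta$ of the interval spanned by $w_0$ and $w_\pm$, and it moves by at most $3\zeta$ per step. For small $\zeta$, this forces $T=\infty$.

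On $\{T=\infty\}$, subtract $\mathcal R_\infty$ from $y_j$, so that $y_j-w_j\to0$. Fix a real number $b>w_+$. For large $j$, the sequence $y_j$ decreases whenever it is at least $b$. It cannot stay above $b$ forever, because it would then converge to a finite point where $qF>0$, contradicting $\sum\gamma_j=\infty$. Its steps tend to zero, so $\limsup y_j\le b$. The bound from below is symmetric. ∎

## B Derivation of the Barrier in Theorem 3.2

The matrices $\hat H$ and $H_k$ are block diagonal. A target is therefore stable exactly when each block is stable: one may assemble $P$ from blocks, or restrict it to them. Block $i$ of $\hat H$ is $\hat H_i/c_i^2$, and the $i$th diagonal block of $\Sigma_k$ is $\Sigma_i/c_i^2$, where
$$\hat H_i=\frac1B\sum_{\text{batch}}1_{t=t_i}\phi_i\phi_i^\top,\qquad \Sigma_i=\frac{p_i}B\,\mathbb E\big[\|r_i\|^2\phi_i\phi_i^\top\mid t_i\big].$$
The posterior of $x$ given $z$ is equivalent to its prior, and $v=(x-z)/(1-t)$. Hence $\mathbb E[\|r_i\|^2\mid z,t_i]>0$ and $\Sigma_i\succ0$.

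**One block.** Put $H_i=\mathbb E\hat H_i$ and $\beta=\eta/c_i^2$. Define
$$\mathcal LX=H_iX+XH_i,\qquad \mathcal TX=\mathbb E[\hat H_iX\hat H_i],\qquad \mathcal M=\mathcal L^{-1}\mathcal T .$$
On this block, $I-\mathcal A_k=\beta(\mathcal L-\beta\mathcal T)$. Since $\mathcal L^{-1}X=\int_0^\infty e^{-yH_i}Xe^{-yH_i}\,\mathrm dy$, both $\mathcal L^{-1}$ and $\mathcal M$ preserve the semidefinite order. Let $\rho_i$ be the spectral radius of $\mathcal M$. It is positive because $\mathcal TI\succeq H_i^2\succ0$.

If $\beta\rho_i<1$, then $P=\sum_{l\ge0}(\beta\mathcal M)^l\mathcal L^{-1}I\succ0$ satisfies $(\mathcal L-\beta\mathcal T)P=I$, so the block is stable. Conversely, $P\succ0$ and $(\mathcal L-\beta\mathcal T)P\succ0$ imply $\beta\mathcal MP\prec P$, and hence $\beta\rho_i<1$. Each $c_i$ is positive and affine in $k$, so item 1 follows.

**The force.** The $i$th diagonal block of $X_k$ is
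$$c_i^2\,\beta\,(\mathcal L-\beta\mathcal T)^{-1}\Sigma_i=c_i^2\sum_{l\ge1}\beta^l\mathcal M^{l-1}\mathcal L^{-1}\Sigma_i .$$
Define $b_{il}=\frac1{2l}\operatorname{tr}(H_i\mathcal M^{l-1}\mathcal L^{-1}\Sigma_i)$, so that $b_{i1}=\frac14\operatorname{tr}\Sigma_i$. Block $i$ of $H_k'$ is $-2a_iH_i/c_i^2$, and $\beta'=-2a_i\beta$. Its contribution to $F$ is therefore
$$-2a_i\sum_l l\,b_{il}\beta^l=\partial_k\sum_lb_{il}\beta^l.$$
Since $\Delta^*$ is constant, this proves item 2.

**The barrier.** Give symmetric matrices the spectral norm. An order-preserving linear map attains its norm at $I$, so $\|\mathcal M^lI\|_{\rm op}\ge\rho_i^l$. As $H_i$ and $\mathcal L^{-1}\Sigma_i$ are positive definite, we obtain $b_{il}\ge\rho_i^{l-1}/(Cl)>0$. The series for block $i$ thus diverges as $\beta\rho_i\uparrow1$. Each $c_i^{-2l}$ is convex in $k$, and strictly convex if $t_i\ne1/2$. This proves item 3.

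Item 4 is Theorem 3.1 with $K_0=\{k^\dagger\}$. If $\mathcal S=[0,1]$, choose in each block a matrix $P$ for the largest value of $\beta$ over $k\in[0,1]$. It works for every smaller $\beta$ because $\mathcal TP\succeq0$.

**Eq. (6).** In that example, writing $s=s(t_i)$,
$$H_i=p_isI,\qquad \mathcal TI=p_i(D+2)s^2I,\qquad \Sigma_i=p_iDI.$$
The last identity holds because $r_i\sim\mathcal N(0,I/s)$ is independent of $z$. Hence $\mathcal MI=\rho_iI$ with $\rho_i=(D+2)s/2$, and $b_{il}=p_iD^2\rho_i^{l-1}/(4l)$. Summing the series gives Eq. (6).

**Time-dependent targets.** Apply Theorem 3.1 to each block separately. Under the $v$-loss, $F$ has the sign of $-(1-2t_i)$. Under the $u$-loss, $F=\Delta^{*\prime}$ with $\Delta^*=\frac12p_ic_i^2\,\mathbb E[\|r_i\|^2\mid t_i]$, which has the opposite sign. ∎

## C Derivation of the Dimension Dependence in Theorem 3.3

Until the last step, constants depend only on $\tau$. Write $\mathbb E_b[f]=\mathbb E[f\,1_{t\in\text{bin }b}]$ and $\phi=gz$. Given $t$, the vector $\phi$ is Gaussian with covariance $\Theta=g^2(t^2\Pi+(1-t)^2I)$, whose eigenvalues lie in $[1/C,C]$. Gaussian regression gives
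$$u=\bar W\phi+c\,r,\qquad \bar W=\frac1g\Big[\frac{t-1+k}{s}\,\Pi-\frac{1-k}{1-t}\,(I-\Pi)\Big],$$
where, given $t$, the residual $r\sim\mathcal N(0,\Pi/s)$ is independent of $\phi$.

On each eigenspace of $\Pi$, the matrix $W_b^*$ is a weighted average of $\bar W$ over the bin. Hence $\mathcal D=W_b^*-\bar W$ satisfies
$$\|\mathcal D\|_{\rm op}\le Ch,\qquad \mathbb E_b[\mathcal D\Theta/c^2]=0.\tag{9}$$

**Population contribution.** We have $\Delta^*=\frac12\mathbb E[d/s]+\frac12\sum_b\mathbb E_b[\operatorname{tr}(\mathcal D^2\Theta)/c^2]$. By the envelope theorem,
$$\Delta^{*\prime}=-\sum_b\mathbb E_b\big[\operatorname{tr}\big(a\,\mathcal D^2\Theta+\mathcal D\Theta\,\partial_k\bar W\big)/c^2\big].$$
By Eq. (9), we may subtract from $\partial_k\bar W$ its value at any fixed point of the bin. It is Lipschitz in $t$, so $|\Delta^{*\prime}|\le CDh^2$.

**Stability.** Put $\theta=\eta(1+D/B)$. Block $b$ of $H_k$ is $H_b=\mathbb E_b[\Theta/c^2]$. The Gaussian fourth-moment formula gives
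$$\mathbb E\hat H_b^2=\frac1B\,\mathbb E_b\big[\big((\operatorname{tr}\Theta)\Theta+2\Theta^2\big)/c^4\big]+\Big(1-\frac1B\Big)H_b^2\preceq C\Big(1+\frac DB\Big)H_b .$$
For small $\theta$, the choice $P=I$ therefore certifies stability for all $k$.

**Noise contribution.** Let $X_b$ and $\Sigma_b$ be the diagonal blocks of $X_k$ and $\Sigma_k$. Taking traces in $X_k=\mathcal A_kX_k+\eta^2\Sigma_k$ gives
$$2\operatorname{tr}(H_bX_b)=\eta\operatorname{tr}(X_b\,\mathbb E\hat H_b^2)+\eta\operatorname{tr}\Sigma_b.$$
Hence $\operatorname{tr}(H_bX_b)=\frac\eta2(1+O(\theta))\operatorname{tr}\Sigma_b$. Also,
$$\operatorname{tr}\Sigma_b=\frac1B\,\mathbb E_b\big[\|\mathcal D\phi-cr\|^2\|\phi\|^2/c^4\big]=\frac1B\,\mathbb E_b\Big[\frac{d\operatorname{tr}\Theta}{s\,c^2}+O(h^2D^2)\Big].$$
Let $a_b$ be the value of $a$ at a point of the bin. Then
$$-ChH_b\preceq H_b'+2a_bH_b\preceq ChH_b.$$
Now sum over the bins, using $R'=-2\,\mathbb E[a\operatorname{tr}\Theta/(D\,s\,c^2)]$ and $h^2D/d\le Bh^2/(\eta d)$. Adding the population contribution, we obtain, uniformly in $k$,
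$$F(k)=\frac{\eta dD}{4B}\big(R'(k)+O(\mathcal E)\big).$$

Finally, $R''\ge\mathbb E(1-2t)^2/C$. So $F$ has the sign of $k-k^\circ$ once $|k-k^\circ|$ exceeds a constant multiple of $\mathcal E$. This includes the cases $k^\circ\in\{0,1\}$. Theorem 3.1 with $K=[0,1]$ completes the proof. ∎

## D Derivation of the Balance Law in Theorem 4.1

We use the identity $2c+(1-2t)(1-2k)=1$. Differentiating Eq. (4) at fixed $W_i$ gives $\partial_kV_i=-\nabla Q_i/c_i^2$, where $\nabla Q_i=(1-2t_i)W_i+J_i$. Since $G_i=\nabla_{V_i}\ell/c_i$,
$$\partial_k\ell=-\sum_i\frac{\langle G_i,\nabla Q_i\rangle}{c_i}.\tag{10}$$
Each $Q_i$ is quadratic, so its increment in one step is exactly
$$Q_i(W_{j+1})-Q_i(W_j)=-\eta\langle G_i,\nabla Q_i\rangle+\tfrac{\eta^2}2(1-2t_i)\|G_i\|^2 .$$
Substituting into Eq. (2), with all coefficients evaluated at step $j$,
$$w_{j+1}-w_j=\frac{\gamma\eta}2\,q\sum_ia_i\|G_i\|^2-\frac\gamma\eta\sum_i\frac q{c_i}\big(Q_i(W_{j+1})-Q_i(W_j)\big).$$
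We have $0<q/c_i\le1$, and $\partial_w\log(q/c_i)=1-2k-qa_i$ has absolute value at most $2$. So $q/c_i$ is $2$-Lipschitz in $w$. Summing by parts, with each $Q_i$ centered at its initial value, proves the theorem. ∎

**Absence of a conserved charge.** By Eq. (10), the symmetry generator corresponds to the one-form $\omega=\mathrm dk+\sum_i\mathrm dQ_i/c_i$. The coefficient of $\mathrm dk\wedge\mathrm dQ_i\wedge\mathrm dQ_{i'}$ in $\omega\wedge\mathrm d\omega$ is $\pm(a_i-a_{i'})/(c_ic_{i'})$. It is nonzero for $t_i\ne t_{i'}$, because $\partial_ta=-1/c^2$. With two or more levels, no nonvanishing multiple of $\omega$ is therefore a differential. The sigmoid only multiplies the term $\mathrm dk$ by a positive function of $k$, which does not change this conclusion.

## E Derivation of the Limiting Flow in Theorem 4.2

Regard $\delta=W-W_k^*$ as a vector. On that space, define
$$\mathbf H\delta=\delta H_k,\qquad \boldsymbol\Sigma=\mathbb E[\xi\otimes\xi],\qquad M=I+\varrho q^2\,S\otimes S .$$
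Let $\mathbf a$ multiply block $i$ by $a_i$. It commutes with $\mathbf H$. Write $G=\nabla_W\ell$ and $f=\partial_k\ell$. Since $S_i=(1-2t_i)V_i^*+2J_i$, Eq. (10) reads
$$f=-\langle G,S+\mathbf a\delta\rangle.$$

**The drift.** The spectrum of $M\mathbf H$ is positive. We can therefore define
$$\mathbf X=\int_0^\infty e^{-yM\mathbf H}M\boldsymbol\Sigma Me^{-y\mathbf HM}\,\mathrm dy,\qquad\text{which solves}\qquad M\mathbf H\mathbf X+\mathbf X\mathbf HM=M\boldsymbol\Sigma M .$$
Define $e$ by
$$-\Psi_1'+e=\operatorname{tr}(\mathbf a\mathbf H\mathbf X)-\tfrac12\varrho\,(1-2k)\,q\,\langle S,\boldsymbol\Sigma S\rangle.\tag{11}$$
The solution $\mathbf X$ is monotone in $\boldsymbol\Sigma$, and $\boldsymbol\Sigma\preceq\lambda\mathbf H$. Hence $0\preceq\mathbf X\preceq\frac\lambda2M$.

Multiply the equation for $\mathbf X$ by $M^{-1}$ on both sides and take the trace against $\mathbf a$. This gives
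$$\operatorname{tr}(\mathbf a\mathbf H\mathbf XM^{-1})=\tfrac12\operatorname{tr}(\mathbf a\boldsymbol\Sigma)=-\Psi_1'.$$
Since $M^{-1}=I-\varrho q^2S\otimes S/\|M\|_{\rm op}$, it follows that
$$|\operatorname{tr}(\mathbf a\mathbf H\mathbf X)+\Psi_1'|\le\tfrac\lambda2\,\varrho q^2\|S\|^2\|\mathbf a\mathbf H\|_{\rm op}.$$
As $q|a_i|\le1$, this is at most half of the claimed bound on $e$. The last term of Eq. (11) is at most the other half.

**One-step estimates.** Fix a finite horizon. The solution of Eq. (8) has speed $O(q^2)$, so it stays in the interior of a compact interval $K\subset(0,1)$. Stop the iteration when $k_j\notin K$ or $\|\delta_j\|>\eta^{2/5}$.

Below, $\Delta$ denotes a one-step increment and $\mathbb E_j$ the conditional expectation. We write $Y$ for a variable whose conditional moments are bounded uniformly in $\eta$. Before stopping,
$$|\Delta k|\le\eta Y,\qquad \mathbb E_j\Delta k=O(\eta\|\delta\|+\eta^2).$$
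From $\Delta\delta=-\eta G-S\,\Delta k$ we also get
$$\|\Delta\delta+\eta MG\|\le(\eta\|\delta\|+\eta^2)Y,\qquad \mathbb E_j\Delta\delta=-\eta M\mathbf H\delta+O(\eta\|\delta\|^2+\eta^2).$$
Let $\mathbf Q_k$ be symmetric and smooth in $k$, and put $U=\langle\delta,\mathbf Q_k\delta\rangle$. Expanding gives $|\Delta U|\le(\eta\|\delta\|+\eta^2)Y$ and
$$\mathbb E_j\Delta U=-2\eta\langle\delta,\mathbf QM\mathbf H\delta\rangle+\eta^2\operatorname{tr}(\mathbf QM\boldsymbol\Sigma M)+O(\eta^{11/5}).\tag{12}$$
The remainder collects terms of order $\eta\|\delta\|^3$, $\eta^2\|\delta\|$ and $\eta^3$.

**The weights stay near the minimizers.** Take $\mathbf Q=M^{-1}$, so that $U$ is comparable to $\|\delta\|^2$. Eq. (12) gives $\mathbb E_j\Delta U\le-\eta U/C+C\eta^2$. By Taylor's formula and Young's inequality,
$$\mathbb E_j\Delta(U^6)\le-\eta U^6/C+C(\eta^2U^5+\eta^4U^4+\eta^6U^3+\eta^{12})\le C\eta^7 .$$
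Over $O(\eta^{-2})$ steps, the stopped expectation of $U^6$ is $O(\eta^5)$. The probability of stopping because $\|\delta\|>\eta^{2/5}$ is thus $O(\eta^{5-24/5})$, which tends to zero.

**The slow variable.** Choose $\Lambda(w)$ with bounded third derivative and with $\mathrm d\Lambda/\mathrm dw=1/q$ on a neighborhood of the logits of $K$. Put $\Phi=\Lambda(w)/\varrho+\langle W,S\rangle$. Taylor's formula and the expression for $f$ give
$$\Delta\Phi=\eta\langle G,\mathbf a\delta\rangle-\tfrac12\varrho\eta^2(1-2k)\,q\,f^2+O(\eta^3Y).$$
Now let $\mathbf Q$ solve $\mathbf QM\mathbf H+\mathbf HM\mathbf Q=\mathbf a\mathbf H$. Then $\operatorname{tr}(\mathbf QM\boldsymbol\Sigma M)=\operatorname{tr}(\mathbf a\mathbf H\mathbf X)$. Because $\mathbb E_jG=\mathbf H\delta$, the terms quadratic in $\delta$ cancel, and Eqs. (11) and (12) yield
$$\mathbb E_j\Delta(\Phi+U)=\eta^2\big(-\Psi_1'+e\big)(k_j)+O(\eta^{11/5}).$$

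The increments of $\Phi+U$ are at most $\eta^{7/5}Y$, so its martingale part has total variance $O(\eta^{4/5})$. Moreover, $\Phi+U=\Phi_0(k_j)+O(\eta^{2/5})$, where $\Phi_0'=1/(\varrho q^2)+\|S\|^2$. The steps of $k$ tend to zero uniformly in probability. Gronwall's inequality now shows that the stopped path converges to the solution of Eq. (8). That solution stays inside $K$, so with probability tending to one no stopping occurs. ∎

**The Gaussian case.** With $N$ equally likely levels, the formulas of Appendix C give
$$\Psi_1=\frac{dD}{4B}R,\qquad \|S\|^2\le CND,\qquad \|H_k\|_{\rm op}\le C/N.$$
We may take $\lambda=2/B$, since $\Pi/s\preceq2I$. Hence $|e|\le C\varrho D/B$, which is the estimate stated after Theorem 4.2.
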